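# Matched Class-Aware Augmentation Turns Training Logits into Test Logits for High-Dimensional Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In long-tailed recognition, the training examples of a rare class look different to the trained model than fresh examples do. Li et al. (2024) study this Class-Conditional Distribution (CCD) shift with an oracle that supplies fresh data, and propose Distributionally Robust Augmentation (DRA) against it. Can any class-aware amount of robustness actually undo the shift?

We answer this for ridge-regularized linear classifiers with a fixed number of classes, on bounded and concentrated high-dimensional features. With the transport cost measured between logits, there are augmentation strengths, determined by the training set, at which the augmented logits of every class follow that class's test distribution up to a vanishing error. The classifier then approximately solves the oracle's optimality equations in every fixed direction. Its excess objective over the oracle is asymptotically at most twice the observed transport cost. For cross-entropy, these strengths exist whenever the weight decay exceeds an explicit threshold. For smaller weight decay of the same order, they exist for a smoothed loss. For two classes, under a signal condition, the original Euclidean form of DRA also attains the match.

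## 1 Introduction

Re-weighting and logit adjustment are justified by assuming that each class has the same distribution in training and in test (Menon et al., 2021). Li et al. (2024) showed experimentally how badly this fails for classes with few examples. Their *removing shift sampling* keeps the label frequencies but draws from a much larger pool. With this oracle, tail accuracy and calibration improve, and the Fisher-consistent logit adjustment becomes optimal again.

The oracle is unavailable in practice, so they propose DRA as a substitute. It trains on adversarially transported examples, with one multiplier per class. Their generalization bound treats the shift as a worst case inside a Wasserstein ball, whose radius decays like $N_j^{-1/d}$ for $N_j$ examples in dimension $d$. The bound does not say which multipliers to use, or whether the augmented examples resemble fresh ones in any sense.

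We show that they can, for a simple reason. Let $g$ be the loss gradient at the augmented version of a training example. Fitting that example moves its logit by about $-Vg$, where $V$ measures its influence on itself. The inner maximization of DRA moves the logit by $+vg$, where $v$ is the inverse multiplier. Both moves involve the *same* $g$. So when $v=V$ they cancel, even if neither is small, and the model is trained on the logit it would have produced had it never seen the example.

Our results concern linear classifiers with a fixed number of classes, under Assumption 1 below.

- **The shift can be cancelled.** We quantify the shift of logits uniformly over the hyperparameters, allowing non-Gaussian features and class-specific covariances (Theorem 1). Matched strengths exist when the inner problem stays concave, and they remove this shift (Theorem 2).
- **The oracle's equations are recovered.** No additive logit adjustment appreciably lowers the balanced test loss of the matched classifier. Its remaining distance to the oracle is observable (Theorem 3).
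- **The original multipliers are identified.** For two classes they are $\lambda_j=\|w\|^2/(2V_j)$, which is asymptotically proportional to $N_j$ when the covariances agree (Theorem 4).
- **Class-awareness is necessary.** In a symmetric two-class location model, equal strengths leave the tail with a lower test margin than the head. Matched strengths close this gap (Theorem 5).

We do not claim that matched DRA attains the oracle's accuracy. It removes the systematic part of the shift, and Theorem 3 measures the part that remains.

## 2 Related Works

### 2.1 Imbalanced classification in high dimension

Kini et al. (2021) and Mor & Carmon (2025) analyze class-dependent margins for Gaussian mixtures. Stromberg et al. (2025) derive the loss weight that equalizes class errors for the square loss on Gaussian data. Closest to our question, Lyu et al. (2025) describe how overfitting distorts the training logit distribution in a Gaussian mixture. We construct a training objective that undoes this distortion for whole logit distributions, without Gaussianity.

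### 2.2 Leave-one-out analysis

The proximal relation between training and leave-one-out predictions is well known (El Karoui et al., 2013; Sur & Candès, 2019). It has been used after training to estimate risk and to correct inference (Rad & Maleki, 2020; Yadlowsky et al., 2021; Bellec, 2022).

Inverting a Moreau envelope goes back to Lasry & Lions (1986). Bean et al. (2013) and Advani & Ganguli (2016) use such an inversion to design optimal regression losses. Evaluating gradients at leave-one-out predictions is also the idea behind mean-field classifiers (Opper & Winther, 2000) and approximate message passing (Bayati & Montanari, 2011). Lovig (2026) uses the latter to make training error track test error on Gaussian data.

Our proof combines these ideas with generalized self-concordance (Bach, 2010) and the concentrated-vector model (Louart & Couillet, 2018). What we add is that class-aware Wasserstein robustness performs the inversion, at strengths defined by the data, together with the consequences in Sections 4 and 5.

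### 2.3 Distributionally robust optimization

DRA builds on the penalized objective of Sinha et al. (2018). Existing theory selects the amount of robustness so that the uncertainty set yields a confidence region or an upper bound on the risk (Blanchet et al., 2019; Gao, 2023). We select it so that the worst-case distribution reproduces the true distribution of logits.

## 3 Class-Conditional Distribution Shift of Logits

### 3.1 Problem setup

There are $L$ classes, with counts $N_1\ge\dots\ge N_L=n$ and total $N$. The features $x_i\in\mathbb R^d$ are independent, and $x_i\sim P_j$ when $y_i=j$. Write $\mu_j$ for the mean of $P_j$.

**Assumption 1.** Under each $P_j$, $\|x\|\le1$ almost surely and $\|\mu_j\|\le\rho$. Every convex 1-Lipschitz function $h$ satisfies $P_j(|h(x)-Eh(x)|>\rho t)\le2e^{-t^2}$ for all $t>0$.

The assumption allows dependent coordinates and any dimension. For example, it covers $O(\rho)$-Lipschitz images of a standard Gaussian vector that lie in the unit ball and have small mean. Put

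$$\delta=\rho+n^{-1/4},\qquad \varepsilon=\delta^{1/3}\sqrt{\log N},\qquad s=1+\rho\sqrt n .$$

Our errors are multiples of $\varepsilon$. In the *proportional regime*, where $d\asymp n$, $\rho\asymp d^{-1/2}$ and $N$ is polynomial in $n$, we have $\varepsilon\to0$ and $s=O(1)$.

**Losses.** The classifier has parameters $\theta=(W,b)$ and logits $f(x)=W^\top x+b\in\mathbb R^q$. The loss $\ell_j(u)$ of class $j$ is one of the following. In each case $\nabla^2\ell_j\preceq I/\bar v$.

- Softmax cross-entropy, with $q=L$ and $\bar v=2$.
- For $L=2$, the logistic loss $\log(1+e^{\mp u})$, with $q=1$ and $\bar v=4$. Class 1 is the positive class.
- The Moreau envelope $\min_{u'}\{\ell_j(u')+\|u-u'\|^2/(2\sigma)\}$ of either loss. This smoothing increases $\bar v$ by $\sigma$.

**Objectives.** Give class $j$ a *strength* $v_j$, a positive semidefinite $q\times q$ matrix. Let $c_i=1/(LN_{y_i})$ and

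$$\varphi_j(z)=\max_{h\in\mathbb R^q}\Big\{\ell_j(z+v_j^{1/2}h)-\tfrac12\|h\|^2\Big\},\qquad \Omega(\theta)=\frac\alpha2\|W\|_F^2+\frac{\|b\|^2}{2L\sqrt n}.$$

The DRA objective and the oracle objective are

$$F(\theta)=\sum_ic_i\varphi_{y_i}(f(x_i))+\Omega(\theta),\qquad G(\theta)=R(\theta)+\Omega(\theta),$$

where $R=\frac1L\sum_jE_{P_j}\ell_j(f(x))$ is the balanced test loss. Thus $F$ is the objective of Li et al. (2024) with a quadratic transport cost between logits. Taking $v=0$ gives re-weighted empirical risk minimization. Section 4.3 treats the Euclidean cost between inputs.

Fix $\kappa>0$ and $\eta\in(0,1)$. The pair $(\alpha,v)$ is *admissible* if

$$k:=\frac1{\alpha Ln}\le\kappa\qquad\text{and}\qquad 0\preceq v_j\preceq(1-\eta)\bar vI\ \text{ for all }j.$$

The second condition makes the inner problem strongly concave, as the convergence analysis of DRA also requires.

From now on $\theta$ is the minimizer of $F$. Write $z_i=f(x_i)$ for the training logit and $u_i$ for the augmented logit that attains the inner maximum. They satisfy

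$$u_i=z_i+v_{y_i}g_i,\qquad g_i=\nabla\ell_{y_i}(u_i)=\nabla\varphi_{y_i}(z_i).\tag1$$

Constants $c,C>0$, including those in $O(\cdot)$, depend only on $L,\kappa,\eta$ and the loss, unless stated otherwise.

### 3.2 Quantifying the shift

Let $J_i$ be the linear map $\theta\mapsto f(x_i)$. The *self-influence* of class $j$ is

$$V_j=\frac1{N_j}\sum_{i:y_i=j}c_iJ_i\Big(\nabla^2F(\theta)-c_iJ_i^*\nabla^2\varphi_j(z_i)J_i\Big)^{-1}J_i^*.$$

This $q\times q$ matrix is computed from one fit on the training set.

A *test function* is a measurable $\psi(x,u)$ that is 1-Lipschitz in $u$ and is of one of two kinds. Either $|\psi|\le1$, and we put $s_\psi=1$; or $\psi$ does not depend on $x$, and we put $s_\psi=s$.

**Theorem 1.** *Suppose Assumption 1 holds and $\varepsilon\le c$. Fix a set $\Psi$ of at most $N^2$ test functions. With probability at least $1-N^{-2}$, the following hold simultaneously for all admissible $(\alpha,v)$, all classes $j$ and all $\psi\in\Psi$.*

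*(a)*
$$\Big|\frac1{N_j}\sum_{i:y_i=j}\psi(x_i,z_i+V_jg_i)-E_{P_j}\psi(x,f(x))\Big|\le Cs_\psi\varepsilon .$$

*(b) With $\tau_j=\operatorname{tr}\operatorname{Cov}(P_j)$,*
$$(ck\tau_j^2/s^2-C\varepsilon)I\preceq (N_j/n)V_j\preceq(k+n^{-1/2})I.$$
*If $P_j$ and $P_{j'}$ have the same covariance, then $\|N_jV_j-N_{j'}V_{j'}\|\le Cn\varepsilon$.*

So the logits of class $j$ are displaced by $V_jg_i$. In the proportional regime with $k,\tau_j\asymp1$, we have $V_j\asymp n/N_j$. The displacement is then of order one for the rarest class and small for much larger classes. Because the theorem is uniform in $(\alpha,v)$, we may choose both after seeing the data.

## 4 Matched Distributionally Robust Augmentation

Theorems 2–5 assume Assumption 1 and $\varepsilon\le c$. Their probabilistic claims hold with probability at least $1-2N^{-2}$.

### 4.1 Choosing the class-aware strengths

Call $(\alpha,v)$ *matched* if $v_j=V_j$ for every $j$. This is a fixed-point condition, since $V_j$ depends on $v$.

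**Theorem 2.**

*(a) If $\kappa+n^{-1/2}\le(1-\eta)\bar v$, then for every training set and every $\alpha\ge1/(\kappa Ln)$ there is an admissible matched $v$.*

*(b) For $\Psi$ as in Theorem 1, all admissible $(\alpha,v)$ and all $\psi\in\Psi$,*
$$\Big|\frac1{N_j}\sum_{i:y_i=j}\psi(x_i,u_i)-E_{P_j}\psi(x,f(x))\Big|\le Cs_\psi\varepsilon+2\|v_j-V_j\|.$$

*(c) Let $R_j$ be the test loss of class $j$. Let $\hat R_j$ and $Q_j$ be the class averages of $\ell_j(u_i)$ and $g_i^\top(V_j-v_j)g_i$. For all admissible $(\alpha,v)$,*
$$v_j\preceq V_j\ \Rightarrow\ R_j-\hat R_j\ge Q_j-Cs\varepsilon,\qquad v_j\succeq V_j\ \Rightarrow\ \hat R_j-R_j\ge\tfrac12|Q_j|-Cs\varepsilon .$$

**Augmented logits behave like fresh ones.** At the match, the augmented training set reproduces the test value of every fixed Lipschitz statistic of the logits. This includes the loss, ramp versions of the error, and the mean confidence. Bounded statistics may also involve any fixed attribute of $x$. By part (c), weaker augmentation is optimistic and stronger augmentation is pessimistic.

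**Range of the weight decay.** For cross-entropy, part (a) covers every fixed $\kappa<2$ once $n$ is large. For any larger $\kappa$, it applies to the smoothed loss with $\sigma=2\kappa+2$ and $\eta=1/2$.

Some restriction on the strength is unavoidable. For the logistic loss with $v_j>4$, every inner maximizer satisfies $v_j\ell_j''(u)\le1$. The augmented logits then avoid an interval around zero, so they cannot reproduce a test distribution that has mass there.

### 4.2 Recovering the oracle's equations

Let $\theta^*$ minimize the oracle objective $G$. Let $T=\frac12\sum_ic_ig_i^\top v_{y_i}g_i$ be the mean transport cost paid by the augmentation.

**Theorem 3.**

*(a) Fix a unit vector $a\in\mathbb R^d$. For all admissible matched $(\alpha,v)$,*
$$\|\nabla_bR(\theta)\|\le C\varepsilon,\qquad\|a^\top\nabla_WG(\theta)\|\le C\rho\varepsilon\sqrt{\log N}.$$
*In particular, $R(W,b+b')\ge R(W,b)-C\varepsilon\|b'\|$ for every adjustment $b'\in\mathbb R^q$.*

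*(b) Fix $\alpha\ge1/(\kappa Ln)$ and put $\varepsilon'=s\varepsilon\sqrt{\log N}$. For every admissible matched $v$,*
$$\langle\nabla G(\theta)-\nabla G(\theta^*),\theta-\theta^*\rangle=2T+O(\varepsilon').$$
*Moreover,*
$$0\le G(\theta)-G(\theta^*)\le2T+C\varepsilon',\qquad|F(\theta)-G(\theta^*)|\le T+C\varepsilon'.$$

The natural size of $a^\top\nabla_WR$ is $\rho$, so part (a) says that the oracle's gradient vanishes in relative terms. This holds in the direction of each class mean, of the oracle's own weights, and of any other vector chosen without the data.

Part (b) identifies what is left. The symmetrized Bregman divergence between the trained classifier and the oracle is twice the transport cost. It can therefore be read from the training run.

### 4.3 The original Euclidean objective

Take $L=2$ and the logistic loss, and write $w$ for $W$. The objective of Li et al. (2024), with weight decay $\alpha_0\ge0$, is

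$$F_E(w,b)=\sum_ic_i\sup_{x'}\big\{\ell_{y_i}(w^\top x'+b)-\lambda_{y_i}\|x'-x_i\|^2\big\}+\frac{\alpha_0}2\|w\|^2+\frac{b^2}{4\sqrt n}.$$

Let $G_0$ be the oracle objective with weight decay $\alpha_0$.

**Theorem 4.**

*(a) Let $(w,b)$ minimize $F_E$, and put*
$$v_j=\frac{\|w\|^2}{2\lambda_j},\qquad\alpha=\alpha_0+\sum_i\frac{c_ig_i^2}{2\lambda_{y_i}}.$$
*If $(\alpha,v)$ is admissible, then $(w,b)$ also minimizes $F$. In this case the match holds exactly when $\lambda_j=\|w\|^2/(2V_j)$ for both classes.*

*(b) For every such admissible matched solution and all $\gamma,b'\in\mathbb R$,*
$$G_0(\gamma w,\gamma b+b')\ge G_0(w,b)-C\varepsilon\,(s|\gamma-1|+|b'|).$$

*(c) Suppose $\kappa+n^{-1/2}\le4(1-\eta)$. Suppose also that, for some $s_0$,*
$$s\le s_0,\qquad n\|\mu_1-\mu_2\|^2\ge1/s_0,\qquad 1/(2\kappa n)\le\alpha_0\le s_0/n.$$
*If $\varepsilon\sqrt{\log N}$ is below a constant depending on $\kappa,\eta,s_0$, then admissible matched multipliers $\lambda_1,\lambda_2$ exist.*

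Li et al. (2024) set $\lambda_j\propto N_j^\beta$ and tune both $\beta$ and the scale. Theorems 1(b) and 4 determine both in our setting. With equal covariances, the match has $\beta=1$.

Part (b) says that, given the direction $w$, the classifier already has the temperature and the offset that the oracle would choose. This is consistent with the improved calibration that they observe for DRA.

## 5 Head–Tail Disparity

We now isolate the effect of the class counts. Take $L=2$ and the logistic loss. Let $P_j$ be the law of $\mu_j+\zeta$, where the noise $\zeta$ is symmetric and common to both classes. The test margin of class $j$ then has the law of $m_j+w^\top\zeta$, where

$$m_1=w^\top\mu_1+b,\qquad m_2=-w^\top\mu_2-b.$$

**Theorem 5.** *In this model suppose $s\le s_0$, and let the constants depend also on $s_0$. For all admissible $(\alpha,v)$ there is $\vartheta\in[c,C]$ such that*
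$$m_1-m_2=\vartheta\big[(V_2-v_2)-(V_1-v_1)\big]+O(\varepsilon).$$
*Matched strengths therefore give $|m_1-m_2|\le C\varepsilon$. Equal strengths $v_1=v_2$ give*
$$m_1-m_2\ge c\,(1-N_2/N_1)\,k\,(E\|\zeta\|^2)^2-C\varepsilon.$$

The case of equal strengths includes plain re-weighting and the class-agnostic method of Sinha et al. (2018). The loss is already balanced, so Fisher consistency prescribes no further adjustment. Yet equalizing the two margin distributions requires an additional shift of $(m_1-m_2)/2$ towards the tail. This is the counterpart, for re-weighted training, of the over-adjustment that Li et al. (2024) attribute to CCD shift. The matched classifier needs no such shift.

## 6 Conclusion

For linear classifiers on concentrated features, robustness to CCD shift is more than a worst-case safeguard. At strengths determined by the training set, it inverts the effect of overfitting on the logits of each class.

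Several limits remain. The features are fixed, $L$ is constant, and Assumption 1 excludes classes made of widely separated clusters. Such classes may need one strength per instance. We have not optimized the exponent $1/3$. The Lipschitz bounds in Appendix A.3 let a grid search find an approximate match, but we have not proved that the iteration $v\leftarrow V(v)$ converges.

## A Proofs

### A.1 Properties of the losses

Each loss of Section 3.1 is smooth, nonnegative and convex, and satisfies

$$\|\nabla\ell\|\le2,\qquad\nabla^2\ell\preceq I/\bar v,\qquad\nabla^2\ell(u')\preceq e^{2\|u-u'\|}\nabla^2\ell(u).\tag2$$

For cross-entropy, $e^\top\nabla^2\ell(u)e$ is the variance of the coordinates of $e$ under $\operatorname{softmax}(u)$. It is at most $\|e\|^2/2$. Moving from $u$ to $u'$ multiplies each softmax probability by at most $e^{\sqrt2\|u-u'\|}$, which gives the last inequality.

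For the logistic loss, $\ell''\le1/4$ and $|\ell'''|\le\ell''$.

For an envelope, the gradient is $\nabla\ell$ at the proximal point, and that point is 1-Lipschitz in $u$. The Hessian is $S(I+\sigma S)^{-1}$, where $S$ is $\nabla^2\ell$ at the proximal point. This map of $S$ is operator monotone. Scaling $S$ by $r\ge1$ increases its value by a factor of at most $r$. Hence (2) is inherited.

**Lemma 6.** *For admissible $v$, the function $\varphi$ is convex, $\ell\le\varphi\le\ell+2\bar v$, and (1) holds. Both $\nabla\varphi$ and $\nabla^2\varphi$ are bounded and are $C$-Lipschitz in $(z,v)$. With $\Gamma=2/\eta^2$,*
$$\nabla^2\varphi(z')\preceq e^{\Gamma\|z-z'\|}\nabla^2\varphi(z).$$

*Proof.* The function $\varphi$ is a supremum of convex functions. The two bounds on it follow from $\|\nabla\ell\|\le2$. The inner problem is $\eta$-strongly concave, and its first-order condition gives (1).

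The map $u\mapsto z+v\nabla\ell(u)$ is a $(1-\eta)$-contraction. So $u$ is $(1/\eta)$-Lipschitz in $z$ and $(2/\eta)$-Lipschitz in $v$. Differentiating gives $\nabla^2\varphi=S(I-vS)^{-1}$ with $S=\nabla^2\ell(u)$. By (2), $S$ is bounded and Lipschitz in $u$. This proves the boundedness and Lipschitz claims.

If $S\succ0$, then $\nabla^2\varphi=(S^{-1}-v)^{-1}$ and $S^{-1}-v\succeq\eta S^{-1}$. If also $0\prec S'\preceq e^rS$ with $0\le r<\eta$, then

$$S'^{-1}-v\succeq(S^{-1}-v)-rS^{-1}\succeq(1-r/\eta)(S^{-1}-v).$$

So the Hessian at $S'$ is at most $(1-r/\eta)^{-1}$ times the Hessian at $S$. For singular matrices, mix both with $I/\bar v$ and pass to the limit.

Split the segment from $z$ to $z'$ into $M$ equal pieces. Apply the comparison on each piece with $r=2\|z-z'\|/(\eta M)$, and let $M\to\infty$. ∎

### A.2 Removing one example

Put $\xi=(\sqrt k\,x,\ n^{-1/4})$ and $\omega_i=n/N_{y_i}\le1$. Let $\Theta$ be the matrix obtained by stacking $W/\sqrt k$ and $n^{1/4}b^\top$. Define $X\Theta=\Theta^\top\xi=f(x)$, and write $X_i$ for this map at $x_i$. Then

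$$Ln\,F=\sum_i\omega_i\varphi_{y_i}(X_i\Theta)+\tfrac12\|\Theta\|^2,\qquad\|X\|^2\le k+n^{-1/2},\qquad\sum_i\omega_i=Ln.\tag3$$

Matrices $\Theta$ carry the Frobenius norm. The right side of the first identity also makes sense at $k=0$.

Let $\Theta_I$ be the minimizer after the terms $i\in I$ are deleted, with the other weights unchanged. Thus $\Theta=\Theta_\emptyset$. Comparison with $\Theta=0$ and 1-strong convexity give

$$\|\Theta_I\|\le C\sqrt n,\qquad\|\Theta_I-\Theta_{I'}\|\le C|I\setminus I'|\quad\text{for }I'\subseteq I.\tag4$$

By Assumption 1, for a fixed matrix $A$, a fresh $x$ from any class, and $t\ge1$,

$$P\big(\|XA\|>C\delta t\|A\|\big)\le Ce^{-t^2},\qquad E\|XA\|^2\le C\delta^2\|A\|^2.\tag5$$

Let $H_i\succeq I$ be the Hessian of the objective without example $i$, evaluated at $\Theta_{\{i\}}$. It does not depend on $x_i$.

**Lemma 7.** *Suppose $0<\chi\le c$ and $\|X_lH_i^{-1}X_i^*\|\le\chi$ for all $l\ne i$. Then*
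$$\max_{l\ne i}\|X_l(\Theta-\Theta_{\{i\}})\|\le C\chi,\qquad\big\|X_i\Theta_{\{i\}}-z_i-\omega_iX_iH_i^{-1}X_i^*g_i\big\|\le C\chi.$$

*Proof.* Let $\tilde\Theta$ minimize $\frac12\|\Theta'-\Theta_{\{i\}}\|_{H_i}^2+\omega_i\varphi_{y_i}(X_i\Theta')$ over $\Theta'$. Put $\tilde g=\nabla\varphi_{y_i}(X_i\tilde\Theta)$. Then

$$Y:=\tilde\Theta-\Theta_{\{i\}}=-\omega_iH_i^{-1}X_i^*\tilde g.$$

Hence $\|Y\|_{H_i}\le C$, and $\|X_lY\|\le2\chi$ for $l\ne i$.

The gradient of the full objective at $\tilde\Theta$ equals $(\bar H-H_i)Y$. Here $\bar H$ is the average Hessian of the reduced objective along the segment from $\Theta_{\{i\}}$ to $\tilde\Theta$. Lemma 6 gives

$$e^{-2\Gamma\chi}H_i\preceq\bar H\preceq e^{2\Gamma\chi}H_i.$$

So this gradient has $H_i^{-1}$-norm at most $C_0\chi$, for some constant $C_0$.

Consider the $H_i$-ball of radius $3C_0\chi$ around $\tilde\Theta$. Since $H_i\succeq I$, every logit $X_l\Theta'$ with $l\ne i$ stays within $C\chi$ of $X_l\Theta_{\{i\}}$ on this ball. For small $\chi$, Lemma 6 shows that the full Hessian is at least $H_i/2$ there.

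At a boundary point $\Theta'$, the inner product of the gradient with $\Theta'-\tilde\Theta$ is at least $(9/2-3)(C_0\chi)^2>0$. Therefore $\Theta$ lies in the ball.

It follows that $\|X_l(\Theta-\tilde\Theta)\|\le C\chi$ for every $l$, including $l=i$, and that $\|\tilde g-g_i\|\le C\chi$. Both claims now follow from the formula for $Y$. ∎

### A.3 Proof of Theorem 1

In Steps 1–3, fix $(k,v)$ and let $t=C_1\sqrt{\log N}$, with $C_1$ chosen in Step 4. Each random estimate below fails with probability at most $Ce^{-t^2}$.

**Step 1: different examples interact weakly.** For $l\ne i$ and a coordinate vector $e$, the matrix $H_i^{-1}X_l^*e$ has norm at most $C$ and is independent of $x_i$. By (5), the hypothesis of Lemma 7 holds for all $i$ with $\chi=C\delta t$. This is small because $\varepsilon\le c$.

**Step 2: self-influence is nearly constant within a class.** Let $H$ be the Hessian of (3) at $\Theta$. Let $H^{(i)}$ be $H$ with the term of example $i$ removed. Then $V_j$ is the class average of $\omega_iX_i(H^{(i)})^{-1}X_i^*$.

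For an operator $A\succeq I$, define $M_j(A)=E_{x\sim P_j}[XA^{-1}X^*]$. We make three comparisons, for $i$ in class $j$.

1. Lemmas 6 and 7 give $e^{-C\chi}H_i\preceq H^{(i)}\preceq e^{C\chi}H_i$. Hence $\|(H^{(i)})^{-1}-H_i^{-1}\|\le C\chi$.
2. For a unit vector $e$, the function $x\mapsto\|H_i^{-1/2}X^*e\|$ is convex and $\sqrt\kappa$-Lipschitz, and it is bounded on the unit ball. Assumption 1 and polarization give $\|X_iH_i^{-1}X_i^*-M_j(H_i)\|\le C\delta t$.
3. The operator $(H^{(i)})^{-1}-H^{-1}$ has rank at most $q$ and norm at most 1. By (5), $\|M_j(H^{(i)})-M_j(H)\|\le C\delta^2$.

So both $X_iH_i^{-1}X_i^*$ and $X_i(H^{(i)})^{-1}X_i^*$ are within $C\delta t$ of $M_j(H)$. Averaging over the class and applying Lemma 7 yields

$$\|(N_j/n)V_j-M_j(H)\|\le C\delta t,\qquad\|z_i+V_jg_i-X_i\Theta_{\{i\}}\|\le C\delta t.\tag6$$

**Step 3: leave-one-out logits follow the test distribution.** Let $m=\lceil\delta^{-2/3}\rceil\le n$. Partition each class into blocks with sizes in $[m,2m)$. Fix a block $I$ of class $j$.

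For $i\in I$, the matrix $\Theta_{\{i\}}-\Theta_I$ is independent of $x_i$. By (4) and (5),

$$\|X_i(\Theta_{\{i\}}-\Theta_I)\|\le Cm\delta t,\qquad E_{P_j}\|X(\Theta-\Theta_I)\|\le Cm\delta.$$

Given the data outside $I$, the variables $\psi(x_i,X_i\Theta_I)$ for $i\in I$ are independent and identically distributed. After centering, their sub-Gaussian norm is at most $Cs_\psi$. This is immediate for bounded $\psi$. For the second kind of test function, it follows from Assumption 1 and the bound $\|W_I\|_F\le C\sqrt n$ in (4).

Their average is therefore within $Cs_\psi t/\sqrt m$ of $E_{P_j}\psi(x,X\Theta_I)$. Combine these estimates with (6) and average over the blocks. The left side of (a) is at most

$$Cs_\psi t\,(m\delta+m^{-1/2})\le Cs_\psi t\,\delta^{1/3}.$$

**Step 4: uniformity.** View $(\sqrt k,v)$ as a point of a compact convex set of dimension at most $1+Lq^2$.

On the ball $\|\Theta\|\le C\sqrt n$, Lemma 6 shows that the gradient of (3) is $Cn^{3/2}$-Lipschitz in this point. By strong convexity, so is the minimizer. The same bound holds for $z_i$, $g_i$ and $\nabla^2\varphi_{y_i}(z_i)$.

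The operators $H$ and $H^{(i)}$ are then $Cn^{5/2}$-Lipschitz. So are their inverses, since both operators dominate $I$. Consequently $(N_j/n)V_j$, $M_j(H)$ and both terms in (a) are $Cn^{5/2}$-Lipschitz.

Take a net of mesh $n^{-3}$, which has at most $N^C$ points. Choose $C_1$ large enough for a union bound over the net, pairs of examples, blocks and $\Psi$. Passing to the nearest net point costs $Cn^{-1/2}\le C\varepsilon$. This proves (a), and also the uniform bound

$$\|(N_j/n)V_j-M_j(H)\|\le C\varepsilon.$$

**Step 5: size of the self-influence.** The upper bound in (b) follows from $H^{(i)}\succeq I$ and (3).

Split $\xi$ into its mean and its centered part $\xi^\circ$. The mean contributes a positive semidefinite term of norm at most $C\delta^2$ to $M_j(H)$. The remaining term depends on $P_j$ only through its covariance. This proves the claim about equal covariances.

For a unit vector $e$, put $Z=\xi^\circ e^\top$. Then $E\|Z\|^2=k\tau_j$, and

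$$E\langle Z,HZ\rangle\le k\tau_j+C\sum_i\omega_iE(\xi^{\circ\top}\xi_i)^2\le k+Cnk^2\rho^2\le Cks^2.$$

By Cauchy–Schwarz,

$$e^\top M_j(H)e\ge E\langle Z,H^{-1}Z\rangle\ge\frac{(k\tau_j)^2}{Cks^2}.$$

This gives the lower bound in (b). ∎

### A.4 Proof of Theorem 2

(a) The Lipschitz bounds of Step 4 are deterministic, so $v\mapsto(V_1,\dots,V_L)$ is continuous. We also have $0\preceq V_j\preceq(\kappa+n^{-1/2})I$ deterministically. The map therefore sends the compact convex set of admissible strengths into itself. Brouwer's theorem gives a fixed point.

(b) By (1), $z_i+V_jg_i=u_i+(V_j-v_j)g_i$, and $\|g_i\|\le2$. Apply Theorem 1(a).

(c) Apply Theorem 1(a) to $\ell_j/2$, and put $D=V_j-v_j$. Convexity and (2) give

$$g_i^\top Dg_i\le\ell_j(u_i+Dg_i)-\ell_j(u_i)\le g_i^\top Dg_i+\frac{\|Dg_i\|^2}{2\bar v}.$$

The left inequality proves the first claim. If $D\preceq0$, then $\|D\|\le\bar v$, so the right side is at most $\frac12g_i^\top Dg_i$. This proves the second claim. ∎

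### A.5 Proof of Theorem 3

(a) The trained parameters satisfy

$$\sum_ic_ig_i+\frac b{L\sqrt n}=0,\qquad\sum_ic_ix_ig_i^\top+\alpha W=0.\tag7$$

Apply Theorem 2(b) to the coordinates of $\nabla\ell_j/2$. With the first equation, this gives $\|\nabla_bG(\theta)\|\le C\varepsilon$. By (4), $\|b\|\le Cn^{1/4}$, so also $\|\nabla_bR(\theta)\|\le C\varepsilon$. The claim about $b'$ follows from convexity.

Next, clip $a^\top x$ to $[-B,B]$, where $B=C\rho\sqrt{\log N}$. With probability at least $1-N^{-2}$, no training point is affected. Clipping changes the population expectations by at most $C\rho/N$. Apply Theorem 2(b) to the product of the clipped function and each coordinate of $\nabla\ell_j/(2B)$. The second equation in (7) gives the bound on $a^\top\nabla_WG$. The same argument handles any $q$ fixed directions at once.

(b) The function $u\mapsto u^\top\nabla\ell_j(u)$ is $C$-Lipschitz. For cross-entropy it equals $\ell_j(u)$ minus the entropy of $\operatorname{softmax}(u)$, and both terms have bounded gradients. The logistic case is the same. For an envelope it equals $u'^\top\nabla\ell_j(u')+\sigma\|\nabla\ell_j(u')\|^2$, where $u'$ is the proximal point and $\ell_j$ is the unsmoothed loss.

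Equation (7) gives $\sum_ic_iz_i^\top g_i+2\Omega=0$. Theorem 2(b) and (1) then give, uniformly over all admissible matched pairs,

$$\langle\nabla G(\theta),\theta\rangle=\sum_ic_iu_i^\top g_i+2\Omega+O(s\varepsilon)=2T+O(s\varepsilon).\tag8$$

We next bound $\theta^*$. Since $G(\theta^*)\le G(0)$, we have $\|W^*\|_F\le C\sqrt n$. Jensen's inequality and $\|\mu_j\|\le\rho$ then give $\sum_j\ell_j(b^*)\le Cs$.

For cross-entropy, this sum is at least $\max_eb^*_e-\min_eb^*_e$. The coordinates of $b^*$ sum to zero, because $R$ is invariant under a common shift of the logits. For the logistic loss, the sum is at least $|b^*|$. Smoothing lowers each loss by at most $2\sigma$. In all cases, $\|b^*\|\le Cs$.

The columns of $W^*$ do not depend on the data. Applying part (a) to their directions gives

$$|\langle\nabla G(\theta),\theta^*\rangle|\le C\varepsilon'.$$

Together with (8) and $\nabla G(\theta^*)=0$, this proves the identity. Convexity gives the bounds on $G(\theta)-G(\theta^*)$. Finally, Theorem 2(b) applied to $\ell_j/2$ gives $F(\theta)=G(\theta)-T+O(s\varepsilon)$, which proves the last inequality. ∎

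### A.6 Proof of Theorem 4

(a) The optimal displacement $x'-x_i$ is parallel to $w$. So the inner supremum equals $\varphi_{y_i}(z_i)$ with strength $\|w\|^2/(2\lambda_{y_i})$.

For a scalar strength $v<4$, differentiating $\varphi=\ell(u)-vg^2/2$ gives $\partial\varphi/\partial v=g^2/2$. The gradient of the $i$-th supremum in $w$ is therefore

$$g_ix_i+\frac{g_i^2}{2\lambda_{y_i}}\,w.$$

Thus $F_E$ has the same gradient at $(w,b)$ as $F$ with the stated values of $(\alpha,v)$ held fixed. Both objectives are convex, so $(w,b)$ minimizes one exactly when it minimizes the other. Note also that

$$(\alpha-\alpha_0)\|w\|^2=2T.\tag9$$

(b) Subtracting (9) from (8) gives $\langle\nabla G_0(\theta),\theta\rangle=O(s\varepsilon)$. Also $\nabla_bG_0=\nabla_bG=O(\varepsilon)$. The claim follows from convexity.

(c) Constants may now depend on $s_0$. For the minimizer of $F$ with parameters $(k,v)$, define

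$$D(k,v)=(\alpha-\alpha_0)\|w\|^2-2T,\qquad\alpha=\frac1{2nk}.$$

We first show that $D>0$ at every matched pair with $k=k_0$. Here $k_0<\kappa$ is a small constant, and $\varepsilon\sqrt{\log N}$ is much smaller than $k_0$.

Let $\Delta=\mu_1-\mu_2$, $A=\rho\|w\|$ and $p(m)=1/(1+e^m)$. Let $U=Yf(x)$ be the margin of a balanced test example, where $Y=\pm1$ is its sign.

Since $F(\theta)\le F(0)$, we have $\|w\|^2\le Cnk$, so $A\le C\sqrt k$. Theorem 3(a) gives $|p(b)-p(-b)|\le C(A+\varepsilon)$. Hence

$$|b|\le C(A+\varepsilon),\qquad EU^2\le C(A+\varepsilon)^2.$$

Equation (8) now reads

$$\alpha\|w\|^2-2T=E[Up(U)]+O(\varepsilon).\tag{10}$$

We use three elementary bounds:

$$\frac U2-\frac{U^2}4\le Up(U)\le\frac U2,\qquad EU=\frac{w^\top\Delta}2\le A,\qquad 2T\le k+n^{-1/2}.$$

With (10), they give $\|w\|^2\le Cnk(A+k)$, and so $A^2\le Ck(A+k)$. Therefore $A\le Ck$, $\|w\|^2\le Cnk^2$ and $EU^2\le Ck^2$.

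Apply Theorem 3(a) with $a=\Delta/\|\Delta\|$. Since $|p(U)-1/2|\le|U|/4$ and $\rho\le C\|\Delta\|$,

$$\alpha\,a^\top w\ge E[p(U)Ya^\top x]-C\rho\varepsilon\sqrt{\log N}\ge\frac{\|\Delta\|}4-C\rho k\ge\frac{\|\Delta\|}8.$$

So $EU\ge nk\|\Delta\|^2/8\ge k/(8s_0)$. Using (10) and $\alpha_0\|w\|^2\le Ck^2$, we obtain

$$D\ge\frac k{16s_0}-Ck^2-C\varepsilon>0.$$

Now apply Brouwer's theorem, on $[k_0,\kappa]$ times the set of admissible strengths, to the map

$$(k,v)\mapsto\big(\Pi(k+D(k,v)),\ V(k,v)\big),$$

where $\Pi$ is the projection onto $[k_0,\kappa]$. A fixed point is matched.

If $D<0$ at the fixed point, then $k=k_0$, which we have excluded. If $D>0$, then $k=\kappa$. But then $\alpha\le\alpha_0$, which forces $D\le0$. Hence $D=0$.

Since $V_j>0$ and $g_i\ne0$, we have $T>0$, and so $w\ne0$. Set $\lambda_j=\|w\|^2/(2V_j)$. The equation $D=0$ is then the formula for $\alpha$ in part (a), so $(w,b)$ minimizes $F_E$. ∎

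### A.7 Proof of Theorem 5

For $r\in[-4(1-\eta),\kappa+1]$, let $p_r(m)$ be the unique solution of $p=1/(1+e^{m+rp})$. Its derivatives are

$$\partial_mp_r=-\frac{p_r(1-p_r)}{1+rp_r(1-p_r)},\qquad\partial_rp_r=p_r\,\partial_mp_r.$$

The denominator lies in $[\eta,C]$.

Put $r_j=V_j-v_j$. By (1), $|g_i|$ equals $p_{r_j}$ evaluated at the margin of $z_i+V_jg_i$, for each $i$ in class $j$.

Include in $\Psi$ constant multiples of the functions $p_r(\pm u)$, for $r$ on a grid of mesh $1/N$. Put $\Phi(r,m)=E\,p_r(m+w^\top\zeta)$. By Theorem 1(a), the average of $|g_i|$ over class $j$ is $\Phi(r_j,m_j)+O(\varepsilon)$.

By the first equation of (7), the two class averages differ by $|b|/\sqrt n=O(n^{-1/4})$. Hence

$$\Phi(r_1,m_1)=\Phi(r_2,m_2)+O(\varepsilon).\tag{11}$$

Since $s\le s_0$, both $|w^\top\mu_j|$ and $E(w^\top\zeta)^2$ are at most $C$. If $|b|$ exceeded a large constant, one of the two values of $\Phi$ in (11) would be above $2/3$ and the other below $1/3$. Thus $|m_1|,|m_2|\le C$.

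On the segment from $(r_1,m_1)$ to $(r_2,m_2)$, both $-\partial_m\Phi$ and $-\partial_r\Phi$ therefore lie in $[c,C]$. The mean value theorem applied to (11) gives

$$m_1-m_2=\vartheta(r_2-r_1)+O(\varepsilon),\qquad\vartheta\in[c,C].$$

For matched strengths, $r_1=r_2=0$. For equal strengths, Theorem 1(b) gives

$$r_2-r_1=V_2-V_1=(1-N_2/N_1)V_2+O(\varepsilon)\ge c\,(1-N_2/N_1)\,k\,(E\|\zeta\|^2)^2-C\varepsilon.$$

This proves both remaining claims. ∎
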